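# Selecting Belief-State Approximations: A Short Proof of the Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resetting a simulator with latent variables calls for samples from the belief state, and one often has to choose among several approximate samplers. Jiang (2025) reduces this choice to selecting a conditional distribution, and bounds the sample complexity of a tournament that trains new classifiers at every data point. The proof chains four high-probability estimates.

We give a shorter proof for the same algorithm under the same assumption. A data point and the classifiers trained for it form one i.i.d. round, so it is enough to bound the mean of a single round and then concentrate once. The proof uses only the inequalities of Hoeffding and Jensen. It also gives a stronger theorem: the training size per classifier no longer depends on the number of candidates, the number of data points, or the confidence level.

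## 1 Introduction

Planning with a simulator requires restarting it from a given situation. If the simulator has latent states, that situation is an observed history, and the latent state must be drawn from its posterior, the *belief state*. Exact posterior sampling is usually out of reach, so one builds several approximate samplers and tries to identify a good one.

Jiang (2025) solves this problem using only samples from the candidates. For each observed history, the algorithm trains classifiers to tell the candidates apart and evaluates them on one real sample. The main result of that paper (Theorem 1) says that the selected candidate is close to the truth in expected total variation. Its proof first ensures that all classifiers trained against the true candidate are nearly optimal at once. It then controls the real outputs, the held-out synthetic outputs, and the sampled histories with three more concentration bounds. This suggests a question:

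> *Do these four sources of randomness have to be controlled separately?*

We show that they do not. If each classifier is regarded as part of the data point it was trained for, every statistic in the tournament is an average of bounded i.i.d. variables. Training then matters only through the mean of these variables, which takes a few lines to bound. After fixing notation (Section 2), we give the complete proof (Section 3) and compare it with the original (Table 1). We close with two extensions that the main proof does not use (Section 4).

## 2 Preliminaries

**Conditional Selection.** We observe $n$ i.i.d. pairs $(X_j,Y_j)\sim P^\star$, and call $X_j$ the context and $Y_j\in\mathcal Y$ the output. There are $m\ge2$ candidate conditionals $P_1,\dots,P_m$, each of which can be sampled at any context. One of them is correct: $P_{i^\star}(\cdot|x)=P^\star(\cdot|x)$ for an unknown $i^\star$. The error of candidate $i$ is

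$$
d_i:=\mathbb E_{X\sim P^\star}\big[D_{\rm TV}(P_i(\cdot|X),P^\star(\cdot|X))\big],
\qquad D_{\rm TV}(p,q):=\sup_A\,\big(p(A)-q(A)\big).
$$

**Belief States.** Let $\Gamma$ be a POMDP with latent state $s_t$ and observable history $\tau_t=(o_{0:t},a_{0:t-1})$. Running a history-dependent policy $\pi_b$ gives a distribution $\Gamma^{\pi_b}$ over trajectories. Under this distribution, the law of $s_t$ given $\tau_t$ is the belief state $\mathbf b^\star(\cdot|\tau_t)$. Choosing from a set of $m$ samplers that contains $\mathbf b^\star$ is therefore conditional selection with $X=\tau_t$ and $Y=s_t$.

**Hoeffding's Inequality** (Hoeffding, 1963, Theorem 2). If $W$ is the average of $\ell$ independent random variables in $[-1,1]$, not necessarily identically distributed, then for all $u\ge0$,

$$
\Pr[W-\mathbb EW\ge u]\le e^{-\ell u^2/2}. \tag{1}
$$

The same bound holds for the lower tail, by applying Eq. (1) to $-W$.

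## 3 Selection of $Y|X$ as an Average of I.I.D. Rounds

**The Procedure.** We recall the algorithm of Jiang (2025). Let $\mathcal F$ be a finite class of classifiers $f:\mathcal Y\to\{0,1\}$. Round $j\in[n]$ performs the following steps at the context $X_j$, with fresh randomness.

1. From each $P_i(\cdot|X_j)$, independently draw $N$ training points and one held-out point $Y_j^{(i)}$.
2. For each pair $i\ne k$, use the $2N$ training points of $P_i$ and $P_k$ to fit a classifier $\hat f_j^{i,k}\in\mathcal F$ that predicts which of the two produced a point. The fit is empirical risk minimization (ERM) on the 0/1 loss.

The algorithm returns

$$
\hat i\in\operatorname*{arg\,min}_{i\in[m]}\ \max_{k\ne i}|T_{i,k}|,
\qquad
T_{i,k}:=\frac1n\sum_{j=1}^n\Big(\hat f_j^{i,k}(Y_j)-\hat f_j^{i,k}(Y_j^{(i)})\Big). \tag{2}
$$

We call $\max_{k\ne i}|T_{i,k}|$ the *score* of candidate $i$.

We keep the original convention that $P_{i^\star}$ has label 1 when $\hat f_j^{i,i^\star}$ is trained. This needs no knowledge of $i^\star$. If $\mathcal F$ is closed under $f\mapsto1-f$, swapping the labels negates the ERM solutions and leaves $|T_{i,k}|$ unchanged. Otherwise one can train $\hat f_j^{i,k}$ for each ordered pair, with label 1 on $P_k$. The proof covers both implementations.

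**Theoretical Guarantee.** For $i\ne i^\star$, the accuracy of $f$ at context $x$ is

$$
\mathrm{acc}^i_x(f):=\tfrac12\Pr_{Y\sim P^\star(\cdot|x)}[f(Y)=1]+\tfrac12\Pr_{Y\sim P_i(\cdot|x)}[f(Y)=0],
$$

or equivalently

$$
2\,\mathrm{acc}^i_x(f)-1=\mathbb E_{Y\sim P^\star(\cdot|x)}[f(Y)]-\mathbb E_{Y\sim P_i(\cdot|x)}[f(Y)]. \tag{3}
$$

By Eq. (3) and the definition of $D_{\rm TV}$, the Bayes-optimal classifiers have average accuracy $1/2+d_i/2$. The class $\mathcal F$ is required to achieve a fraction of this advantage.

**Assumption 1** (Expressivity; Assumption 2 of Jiang, 2025). There is $\alpha\in(0,1]$ such that for every $i\ne i^\star$,

$$
\mathbb E_{X\sim P^\star}\Big[\max_{f\in\mathcal F}\mathrm{acc}^i_X(f)\Big]\ge\frac12+\alpha\cdot\frac{d_i}{2}.
$$

The original statement writes $\mathcal E(i,i^\star)$ for $d_i/2$ and asks that some choice of $f_X\in\mathcal F$ meet this bound. Since $\mathcal F$ is finite, the two forms are equivalent.

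**Theorem 1** (Sample complexity). *Let $\epsilon>0$ and $\delta\in(0,1)$. Suppose that Assumption 1 holds and that the positive integers $n,N$ satisfy*

$$
n\ge\frac{32\log(3m/\delta)}{\alpha^2\epsilon^2},\qquad N\ge\frac{16\log|\mathcal F|}{\alpha^2\epsilon^2}.
$$

*Then, with probability at least $1-\delta$, the output of Eq. (2) satisfies $d_{\hat i}\le\epsilon$. In particular, for $X=\tau_t$ and $Y=s_t$, the selected sampler $\mathbf b$ satisfies*

$$
\mathbb E_{\tau_t\sim\Gamma^{\pi_b}}\big[D_{\rm TV}(\mathbf b(\cdot|\tau_t),\mathbf b^\star(\cdot|\tau_t))\big]\le\epsilon .
$$

This implies Theorem 1 of Jiang (2025), which has the same order for $n$ and the larger factor $\log(mn|\mathcal F|/\delta)$ in $N$.

**Proof.** Let $\gamma=\alpha\epsilon/4$. The conditions on $N$ and $n$ say that $|\mathcal F|\le e^{N\gamma^2}$ and $3m\,e^{-n\gamma^2/2}\le\delta$.

*Step 1: the mean of one round.* Fix $i\ne i^\star$, write $\hat f=\hat f_1^{i,i^\star}$, and condition on $X_1=x$. Let $g$ maximize $\mathrm{acc}^i_x$ over $\mathcal F$, and let $r(f)=\mathrm{acc}^i_x(g)-\mathrm{acc}^i_x(f)\ge0$.

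ERM can return $f$ only if the training accuracy of $f$ minus that of $g$ is nonnegative. This difference is an average of $2N$ independent variables in $[-1,1]$, and its mean is $-r(f)$. So Eq. (1) gives $\Pr[\hat f=f\mid x]\le e^{-Nr(f)^2}$. By Jensen's inequality,

$$
e^{N(\mathbb E[r(\hat f)\mid x])^2}\le\sum_{f\in\mathcal F}\Pr[\hat f=f\mid x]\;e^{Nr(f)^2}\le|\mathcal F|\le e^{N\gamma^2},
$$

and hence $\mathbb E[r(\hat f)\mid x]\le\gamma$.

Given $X_1$, the real and held-out outputs are independent of the classifiers. Eq. (3) and Assumption 1 therefore give

$$
\mathbb E\,T_{i,i^\star}=2\,\mathbb E\big[\mathrm{acc}^i_{X_1}(\hat f)\big]-1\ge\alpha d_i-2\gamma, \tag{4}
$$

which exceeds $2\gamma$ whenever $d_i>\epsilon$. By the same independence, $\mathbb E\,T_{i^\star,k}=0$ for all $k\ne i^\star$, because $Y_1$ and $Y_1^{(i^\star)}$ have the same law given $X_1$.

*Step 2: averaging over rounds.* The rounds, including their data points and classifiers, are i.i.d. Each $T_{i,k}$ is thus an average of $n$ independent variables in $[-1,1]$. By Eq. (1), each of the events

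$$
T_{i^\star,k}\ge\gamma,\quad T_{i^\star,k}\le-\gamma\quad(k\ne i^\star),
\qquad\qquad T_{i,i^\star}\le\gamma\quad(d_i>\epsilon)
$$

has probability at most $e^{-n\gamma^2/2}$. There are fewer than $3m$ of them, so with probability at least $1-\delta$ none occurs. In that case $i^\star$ has score below $\gamma$, while every $i$ with $d_i>\epsilon$ has score above $\gamma$. Hence $d_{\hat i}\le\epsilon$. ∎

**Comparison with the Original Proof.** To our knowledge, the only earlier proof is that of Jiang (2025, Appendix A). It conditions on all contexts and training data, so each $T_{i,k}$ concentrates around a random center. To relate that center to $d_i$, it replaces each learned classifier by a reference classifier, using an ERM bound that holds in all rounds simultaneously. It then needs a further concentration bound over the contexts.

Step 2 does not condition, so the center is the deterministic quantity in Eq. (4) and those steps disappear. Poorly trained classifiers may occur in some rounds, and their cost is already included in the mean. This is why $m$, $n$ and $\delta$ drop out of $N$. The original proof also quotes its ERM bound as a standard fact, whereas Step 1 proves the one it uses.

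**Table 1:** Ingredients of the two proofs.

| | Jiang (2025) | This paper |
|---|---|---|
| High-probability estimates | Four: training, real outputs, held-out outputs, contexts | One: the statistics $T_{i,k}$ |
| Requirement on ERM | Nearly optimal in all rounds at once | Nearly optimal in expectation, in one round |
| Intermediate averages over the sampled contexts | For learned and for reference classifiers | None |
| Logarithmic factor in $N$ | $\log(mn\lvert\mathcal F\rvert/\delta)$ | $\log\lvert\mathcal F\rvert$ |

**Related Works.** The problem, the algorithm, Assumption 1 and the original guarantee are due to Jiang (2025). The rule in Eq. (2) descends from minimum-distance and Scheffé selection (Yatracos, 1985; Devroye and Lugosi, 2001; Mahalanabis and Štefankovič, 2008). Li et al. (2022) extend this approach to conditional distributions whose densities can be evaluated. Step 2 is the classical argument for such rules, and our point is that it applies directly when the test functions are redrawn in every round. For unconditional problems, Gerber et al. (2023) analyze tests that use a learned classifier on held-out data.

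The tools in Step 1 are also known. Bounding the probability of choosing $f$ by comparing it with the best element is the analysis of the empirical best arm in Bubeck et al. (2011, Proposition 1 and Corollary 3). They pass to the expectation by thresholding the gaps, while we use the Jensen argument familiar from maximal inequalities (see Boucheron et al., 2013, Section 2.5). In work on replicable learning, Zhang (2026, Lemma S3.4 and Proposition S3.5) uses square-exponential moments of the excess risk to average independent ERMs without paying a confidence logarithm for each.

## 4 Further Discussions

The proofs for this section are in Appendix A.

### 4.1 Selection without Realizability

The two-stage simulator selection of Jiang (2025) may discard the correct candidate before its second stage. Appendix D of that paper suggests a misspecified version of the theorem as one remedy, but does not derive it. In our proof this only requires moving the threshold in Step 2.

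**Proposition 2.** *Drop the requirement that some candidate is correct, and fix $i^\circ\in[m]$. Suppose that Assumption 1 and the label convention hold with $i^\circ$ and $P_{i^\circ}(\cdot|x)$ in place of $i^\star$ and $P^\star(\cdot|x)$, the law of $X$ being unchanged. For $n,N$ as in Theorem 1, with probability at least $1-\delta$, the errors relative to $P^\star$ satisfy*

$$
d_{\hat i}\le(1+2/\alpha)\,d_{i^\circ}+\epsilon .
$$

At $\alpha=1$ this matches the factor 3 that Li et al. (2022) obtain with access to the densities.

### 4.2 Tie-Breaking across Rounds

In the procedure above, each classifier is computed from its own round. An implementation might instead link the rounds when ERM has several solutions, for example by preferring the previous round's solution. This does not affect the guarantee.

**Proposition 3.** *Theorem 1 remains true if ties in ERM are broken using the contexts and training points of all rounds.*

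## Appendix A. Proof of Section 4

As before, $\gamma=\alpha\epsilon/4$.

**Proof of Proposition 2.** Let $\eta=d_{i^\circ}$. Replacing each $Y_j$ by a fresh draw from $P_{i^\circ}(\cdot|X_j)$ gives a realizable problem, to which Step 1 applies. The replacement changes each $\mathbb E\,T_{i,k}$ by at most $\eta$, since the classifiers take values in $\{0,1\}$ and are independent of $Y_j$ given $X_j$. By the triangle inequality, the expected total variation between $P_i$ and $P_{i^\circ}$ is at least $d_i-\eta$. So in the actual problem, for $i,k\ne i^\circ$,

$$
|\mathbb E\,T_{i^\circ,k}|\le\eta,\qquad \mathbb E\,T_{i,i^\circ}\ge\alpha(d_i-\eta)-2\gamma-\eta .
$$

The last bound exceeds $\eta+2\gamma$ whenever $d_i>(1+2/\alpha)\eta+\epsilon$. Now run Step 2 with the threshold $\eta+\gamma$. With probability at least $1-\delta$, candidate $i^\circ$ scores below the threshold and every such $i$ scores above it. ∎

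**Proof of Proposition 3.** Let $\mathcal G$ be the $\sigma$-field generated by all contexts, training points and classifiers. Given $\mathcal G$, the summands of each $T_{i,k}$ are independent. For $i=i^\star$ they have conditional mean zero, so Eq. (1) bounds the first two kinds of events in Step 2 as before.

Now fix $i$ with $d_i>\epsilon$, and let $D_j$ be the $j$-th summand of $T_{i,i^\star}$. Let $L_j$ be the smallest value of $2\,\mathrm{acc}^i_{X_j}(f)-1$ among the ERM solutions of round $j$ for the pair $(i,i^\star)$. Then $\mathbb E[D_j\mid\mathcal G]\ge L_j$, and the $L_j$ are i.i.d. Step 1, applied to the least accurate ERM solution, gives $\mu:=\mathbb EL_1>2\gamma$.

By convexity, $e^{-\gamma D_j}\le\cosh\gamma-D_j\sinh\gamma$. Conditioning on $\mathcal G$ yields

$$
\mathbb E\,e^{-\gamma\sum_jD_j}\le\mathbb E\prod_{j=1}^n(\cosh\gamma-L_j\sinh\gamma)=(\cosh\gamma-\mu\sinh\gamma)^n\le e^{-n\gamma\mu+n\gamma^2/2}.
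$$

The last step uses Hoeffding's lemma, which states that $\mathbb E\,e^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2/2}$ for $Z\in[-1,1]$ and real $\lambda$ (Hoeffding, 1963). We apply it with $\lambda=-\gamma$ to a $\pm1$-valued $Z$ of mean $\mu$. Markov's inequality now gives

$$
\Pr[T_{i,i^\star}\le\gamma]\le e^{n\gamma^2-n\gamma\mu+n\gamma^2/2}\le e^{-n\gamma^2/2},
$$

and the union bound in Step 2 finishes the proof. ∎
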